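# The Price of Shuffling in Monotone Finite-Sum Problems: Optimal Rates from Random Reshuffling to Shuffle-Once

Claude

*Autonomous unpublished manuscript*

## Abstract

Shuffling is the usual way to sample components in finite-sum minimax optimization, and several shuffling schemes have been designed to speed up stochastic methods. We determine how fast any such method can be. Consider a monotone average of $n$ operators that are $L$-Lipschitz but not necessarily monotone, with a zero within distance $D$ of the starting point. Suppose that a method runs $K$ epochs and may change its permutation once every $P\le K$ epochs. We prove that the optimal squared residual is, up to logarithmic factors,
$$
\min\{1,P/n\}^{2/3}\,\frac{L^2D^2}{K^2}.
$$
Thus random reshuffling is optimal among all shuffling schemes, yet it needs about $n^{1/6}$ times as many epochs as sampling with replacement. Shuffling once is slower still, and for $K\ge n$ it is no better than using full batches. The lower bound holds for all randomized algorithms on monotone problems, and for linear-span methods on convex-concave minimax problems. We also obtain the corresponding rates under strong monotonicity.

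## 1 Introduction

Consider an unconstrained finite-sum minimax problem
$$
\min_x\max_y\ f(x,y):=\frac1n\sum_{i=1}^n f_i(x,y). \tag{1}
$$
Write $z=(x,y)$ and $F_i=(\nabla_xf_i,-\nabla_yf_i)$. When $f$ is convex-concave, (1) is an instance of the monotone equation
$$
Fz:=\frac1n\sum_{i=1}^nF_iz=0. \tag{2}
$$

In practice the components are read in *epochs*, each following a permutation of the indices. *Random reshuffling* (RR) draws a new permutation for every epoch, whereas *shuffle-once* (SO) keeps the first one. *Flip-flop* [21] follows a permutation by its reversal, and *gradient balancing* [17] computes permutations from past gradients.

Chae, Yun and Kim [5] studied stochastic extragradient (SEG) under shuffling, requiring monotonicity of $F$ but not of the $F_i$. They showed that same-sample SEG can diverge with RR and with flip-flop. They then combined flip-flop with an anchoring step. The resulting method, SEG-FFA, has squared residual $\tilde O(K^{-1/3})$ after $K$ epochs, under a variance condition and Lipschitz continuity of the Jacobians.

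These results, like most of the theory of shuffling, compare sampling schemes for a given update rule. They do not say which limitations come from the rule and which come from the scheme. We therefore ask:

> ***What is the best rate that any method can attain with a given shuffling scheme, and can some scheme match sampling with replacement?***

### 1.1 Our Contributions

We answer both questions, up to logarithmic factors, for monotone problems with Lipschitz components. Let the permutation be renewed every $P$ epochs, and put
$$
m:=\max\{1,n/P\}^{1/3}. \tag{3}
$$

- We prove a lower bound of $\tilde\Omega(L^2D^2/(mK)^2)$ on the squared residual (Theorem 4.1). The algorithm may be randomized, use unlimited memory, choose its permutations adaptively, and query a component many times per visit.
- We show that a shuffled variance-reduced Halpern iteration attains this rate (Theorem 5.1). For $P=1$ this improves the $\tilde O(K^{-1/3})$ guarantee of [5] to $\tilde O(n^{-2/3}K^{-2})$, without the variance and Jacobian assumptions.
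- It follows that the optimal rates of sampling with replacement, RR and SO are polynomially separated (Table 1). No choice of permutations improves on RR by more than logarithmic factors.
- For $\mu$-strongly monotone problems with $\kappa=L/\mu\gtrsim m$, the optimal number of epochs for a small relative error $\varepsilon$ is $\tilde\Theta((\kappa/m)\log(1/\varepsilon))$.

**Table 1.** Squared residual after $K$ epochs on monotone problems, showing only the dependence on $n$ and $K$. With replacement, an epoch means $n$ oracle calls.

| Sampling and method | Rate | Source |
|---|---|---|
| Flip-flop, SEG-FFA | $\tilde O(K^{-1/3})$ | [5] |
| Full batches, anchored extragradient | $O(K^{-2})$ | [26] |
| Shuffle-once, best method | $\tilde\Theta(\min\{n^{-2/3}K^{-4/3},K^{-2}\})$ | Theorems 4.1, 5.1 |
| Random reshuffling, best method | $\tilde\Theta(n^{-2/3}K^{-2})$ | Theorems 4.1, 5.1 |
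| Best shuffling scheme, best method | $\tilde\Theta(n^{-2/3}K^{-2})$ | Theorems 4.1, 5.1 |
| With replacement, variance reduction | $\tilde O(n^{-1}K^{-2})$ | [2, 28] |

## 2 Related Works

**Shuffling for minimax problems.** Shuffled gradient descent-ascent and SEG are analyzed in [6, 7, 5]. Medyakov et al. [18] combine shuffling with variance reduction and obtain $O(n\kappa^2\log(1/\varepsilon))$ calls under strong monotonicity. Our bound for RR is $\tilde O((n+n^{2/3}\kappa)\log(1/\varepsilon))$. The lower bounds in [5] concern specific update rules.

**Comparisons between sampling schemes.** For stochastic gradient descent, there are lower bounds for SO and RR [22], lower bounds for arbitrary permutations [4], and results favoring RR over sampling with replacement [16]. Yun, Sra and Jadbabaie [27] ask when SO can beat RR. Our results do not conflict with these, since we optimize the update rule separately for each scheme.

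**Unrestricted sampling.** Variance reduction solves (2) with $\tilde O(n+\sqrt nLD/\varepsilon)$ calls for residual $\varepsilon$ [2], building on [19, 1]. Zhou [28] removed the logarithms and proved a matching lower bound for linear-span methods under mean-square Lipschitz continuity; see also [10]. Lee and Kim [14] give accelerated methods for independent samples with a fixed number of queries per iteration.

**Origins of the techniques.** Our upper bound combines known ideas: Halpern iteration [9, 15] with variance-reduced resolvents [2], the inner solver of [19], and Shamir's use of successive segments of one permutation [24]. The main contribution is the lower bound. It uses chains and random rotations as in [25, 3, 20], and the representation of monotone operators due to Krauss [13] and Fitzpatrick [8]. Adversaries that learn the sample appear in adaptive data analysis [11], and iterates that memorize samples appear in generalization lower bounds [12, 23]. To our knowledge, the conservation law and the amplifier of Appendix D are new.

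## 3 Notations and Problem Settings

Let $[n]=\{1,\dots,n\}$ with $n\ge2$, and let $t_+=\max\{t,0\}$. Norms are Euclidean, and *nonexpansive* means $1$-Lipschitz.

**Assumption 3.1 (Monotonicity).** For some $\mu\ge0$ and all $z,w\in\mathbb R^d$, we have $\langle Fz-Fw,z-w\rangle\ge\mu\|z-w\|^2$.

**Assumption 3.2 (Existence of a solution).** There is $z^*$ with $Fz^*=0$ and $\|z^0-z^*\|\le D$, where $z^0$ is the starting point.

**Assumption 3.3 (Smoothness).** Each $F_i$ is $L$-Lipschitz.

An oracle call $(i,z)$ returns $F_iz$. An *epoch* with permutation $\tau$ consists of any number of calls to $F_{\tau(1)}$, then any number of calls to $F_{\tau(2)}$, and so on. Components may be skipped. A flip-flop pair counts as two epochs.

**Definition 3.4.** A *shuffling method with period $P$* is a randomized algorithm whose calls form epochs, where the first $P$ epochs use one permutation or its reversal, as do the next $P$ epochs, and so on. The permutations, the query points and the output $\hat z$ may depend arbitrarily on past answers. It is a *linear-span* method if every query point, and the output, lies in $z^0$ plus the span of the preceding answers.

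Every shuffling scheme has period $1$. Flip-flop has period $2$, and SO run for $K$ epochs has period $K$. All the shuffling methods of [5], and the method of Section 5, are linear-span methods. In lower bounds we take $z^0=0$.

## 4 Shuffling Has a Price

**Theorem 4.1.** *There are absolute constants $c,C>0$ with the following property. Let $n\ge2^{18}$, $1\le P\le K$, $N\ge nK$, $L,D>0$ and $0\le\mu\le cL/m$. Put*
$$
\Delta=\frac{cLD}{mK\log N}\exp\Big(-\frac{C\mu\,mK\log N}{L}\Big).
$$
*Consider shuffling methods with period $P$ that use at most $K$ epochs and $N$ calls.*

*(a) There is a dimension $d$ such that, for every such method on $\mathbb R^d$, some problem (2) satisfying Assumptions 3.1–3.3 has $\Pr(\|F\hat z\|\ge\Delta)\ge1/2$.*

*(b) There is a minimax problem (1) satisfying Assumptions 3.1–3.3, with $f$ being $\mu$-strongly-convex-strongly-concave, on which every such linear-span method has $\|F\hat z\|\ge\Delta$. This holds even if the method knows the problem in advance.*

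For $\mu=0$ and $N$ polynomial in $nK$, this gives the lower bounds in Table 1. For $\mu>0$, use $\|\hat z-z^*\|\ge\|F\hat z\|/L$. Reaching distance $\varepsilon D$ with $\varepsilon\le(c/\kappa)^2$ then requires
$$
K=\Omega\Big(\frac{\kappa\log(1/\varepsilon)}{m\log N}\Big).
$$

The proof is in Appendix D, and we sketch its mechanism here. The solution of the hard problem carries a scalar signal along a chain of maps. A small vector, the *tag*, travels with the signal. A linear conservation law ties the two together, so that combining oracle answers cannot strip the tag off.

If a method averages few components per link, sampling noise makes the tag grow. If it averages many, the tag records which ones were used. After $O(P)$ recordings, the tag holds two sets of about $n/m$ components that lie on opposite sides of the permutation. From then on, it doubles at each link unless the method alternates between these sets.

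Sampling with replacement alternates constantly, but a fixed permutation does so at most twice per epoch. Under shuffling the tag therefore becomes large within $O(P\log N)$ links, and a large tag closes a gate that blocks the signal.

## 5 SVRH: Shuffled Variance-Reduced Halpern Iteration

### 5.1 Design Principle: Use a Small Part of Each Permutation

Halpern iteration on the resolvent $(I+\lambda F)^{-1}$ gives residual $O(D/(\lambda S))$ in $S$ steps. We therefore want the largest $\lambda$ for which a few epochs suffice to approximate the resolvent.

Halving the error in that subproblem takes about $(\lambda L)^2$ variance-reduced steps. Over $P$ epochs, these steps use a fraction $\alpha\approx P(\lambda L)^2/n$ of the permutation. The next index is then uniform on the unused components, which causes a relative bias of order $\alpha\lambda L$. This bias is harmless when $P(\lambda L)^3\lesssim n$, which suggests $\lambda L\approx m$.

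The resulting method, SVRH, is given in Appendix A. It stores $O(1)$ vectors and makes at most $n$ calls per epoch. Unlike SEG-FFA, it spends some epochs evaluating the full sum at a fixed point.

### 5.2 Convergence Analysis of SVRH

**Theorem 5.1.** *Suppose that Assumptions 3.1–3.3 hold, and that a uniformly random permutation is drawn every $P$ epochs. Let $R=\lceil\log_2(nK)\rceil$ and $K\ge2R$. Within $K$ epochs, SVRH outputs $\hat z$ with*
$$
\big(\mathbb E\|F\hat z\|^2\big)^{1/2}\le\frac{4200\,LDR}{mK}.
$$

**Theorem 5.2.** *Suppose in addition that $\mu>0$, and let $0<\varepsilon\le1/2$. Restarted SVRH achieves $\mathbb E\|\hat z-z^*\|^2\le\varepsilon^2D^2$ within $O((1+\kappa/m)\log(n\kappa)\log(1/\varepsilon))$ epochs.*

Both proofs are in Appendix C.

## 6 Conclusion

A permutation that is kept for $P$ epochs gives a speed-up of $\max\{1,n/P\}^{1/3}$ over full batches, up to logarithms, and no more. Sampling with replacement gives $\sqrt n$.

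The result has three limits. The upper and lower bounds differ by logarithmic factors. The hard problems have very high dimension, and their components are neither monotone nor continuously differentiable as operators. Finally, for saddle gradients specifically, we prove the lower bound only for linear-span methods. It remains open whether a method that treats the two players' gradients separately can do better on (1).

## A Pseudocode of the Algorithm

**Algorithm 1 (SVRH).** Set $R=\lceil\log_2(nK)\rceil$, $S=\lfloor K/(2R)\rfloor$ and $\ell=\lfloor m/24\rfloor$. If $\ell\ge2$, set $\lambda=(\ell-1)/L$, $\gamma=1/(128\ell^2)$ and $B=384\ell^2$. Otherwise set $\lambda=1/(2L)$. Whenever a new permutation is drawn, mark all its positions as unused.

For $k=0,\dots,S-1$:

1. Set $w\gets z^k$.
2. Repeat the following *round* $R$ times.
   - Compute $Fw$ in one epoch. This marks no position.
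   - If $\ell<2$, set $w\gets z^k-\lambda Fw$.
   - If $\ell\ge2$, set $u\gets w$. In the next epoch, visit the first $B$ unused positions and mark them as used. At each one, with $i$ its component, set
   $$u\gets u-\gamma\big(u-z^k+\lambda(F_iu-F_iw+Fw)\big).$$
   At the end of the epoch set $w\gets u$.
3. Set $w^k\gets w$ and $z^{k+1}\gets\frac1{k+2}z^0+\frac{k+1}{k+2}w^k$.

Output $\hat z=w^{S-1}$.

## B Useful Lemmata

The first lemma splits a sum into a part with a small Lipschitz constant and a part that identifies $b$ nonzero entries.

**Lemma B.1.** *Let $n\ge4$, $b\ge1$ and $I\subseteq[n]$. There are positively homogeneous maps $\phi:\mathbb R^I\to\mathbb R$ and $\psi=(\psi_W)_W$ on $\mathbb R^I$, with $W$ ranging over the $b$-element subsets of $I$, such that:*

1. *$\phi(c)+\sum_W\psi_W(c)=\sum_{k\in I}c_k$;*
2. *$\phi$ is $2\sqrt b$-Lipschitz and $\psi$ is $n^2$-Lipschitz;*
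3. *at most $n$ of the $\psi_W(c)$ are nonzero, and $\psi_W(c)\ne0$ implies $c_k\ne0$ for all $k\in W$.*

*Proof.* Let $E_t^\pm=\{k:\pm c_k>t\}$. If $|E|>b$, put $v(E)=(|E|-b)e_W$, where $W$ consists of the $b$ smallest indices in $E$. Otherwise put $v(E)=0$. Define
$$
\phi(c)=\int_0^\infty\big(\min\{|E_t^+|,b\}-\min\{|E_t^-|,b\}\big)dt,\qquad
\psi(c)=\int_0^\infty\big(v(E_t^+)-v(E_t^-)\big)dt .
$$
Item 1 follows from $\sum_kc_k=\int_0^\infty(|E_t^+|-|E_t^-|)dt$. The sets $E_t^\pm$ lie in the support of $c$ and take at most $n$ nonempty values, which gives item 3.

The two terms of $\phi$ integrate to $\max_{|W|\le b}\sum_{k\in W}(\pm c_k)$, and each of these is $\sqrt b$-Lipschitz. Changing one entry of $c$ by $\delta$ changes the level sets on intervals of total length $|\delta|$. Hence $\|\psi(c)-\psi(c')\|\le2n\|c-c'\|_1\le n^2\|c-c'\|$. ∎

The next two lemmata let us pass from linear-span methods to arbitrary algorithms.

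**Lemma B.2 (Snapping to subspaces).** *Let $\mathcal V$ be a finite family of subspaces of $\mathbb R^{d_0}$ that is closed under intersection, and let $\delta>0$. There are $r_0>0$ and a nonexpansive map $Q$ such that $\|Qx-x\|\le\delta(1+\|x\|)$ for all $x$, and $Qx\in V$ whenever $V\in\mathcal V$ and $\operatorname{dist}(x,V)\le r_0$.*

*Proof.* List the subspaces as $V_1,\dots,V_M$ by nonincreasing dimension. There is $A\ge1$ such that $\operatorname{dist}(x,V_j\cap V_k)\le A\operatorname{dist}(x,V_k)$ for all $j,k$ and $x\in V_j$, because the two distances are seminorms on $V_j$ with the same kernel. Choose $\epsilon>0$ with $(1+\epsilon)^M\le1+\delta$. Then choose positive radii with $\sum_{j=0}^Mr_j\le\delta$ and
$$
r_j\ge\big(A(1+1/\epsilon)+1\big)(r_0+\dots+r_{j-1}).
$$

Let $Q_j$ keep the component of a vector in $V_j$, and shrink the orthogonal component from length $t$ to length $\min\{t,(1+\epsilon)(t-r_j)_+\}$. This map is $(1+\epsilon)$-Lipschitz and moves points by at most $r_j$. It sends the $r_j$-neighborhood of $V_j$ into $V_j$, and fixes points at distance at least $(1+1/\epsilon)r_j$ from $V_j$. It also preserves every subspace containing $V_j$. Put $Q=(1+\delta)^{-1}Q_M\circ\dots\circ Q_1$. Only the last assertion remains to be checked.

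Let $\operatorname{dist}(x,V_a)\le r_0$ and write $x^j=Q_j\circ\dots\circ Q_1(x)$. Since $r_0+\dots+r_{a-1}\le r_a$, we have $x^a\in V_a$. Let $j$ be the largest index with $x^j\in V_j\subseteq V_a$. Suppose that some $k>j$ has $x^k\notin V_j$, and take the first such $k$. Then $V_k\not\subseteq V_j$ and $\operatorname{dist}(x^{k-1},V_k)\le(1+1/\epsilon)r_k$.

The subspace $V_{k'}=V_j\cap V_k$ has smaller dimension than $V_k$, so $k'>k$. Moreover,
$$
\operatorname{dist}(x^{k'-1},V_{k'})\le A(1+1/\epsilon)r_k+r_k+\dots+r_{k'-1}\le r_{k'}.
$$
Thus $x^{k'}\in V_{k'}\subseteq V_a$, contradicting the choice of $j$. Hence $x^M\in V_a$. ∎

**Lemma B.3 (Random rotation).** *Let $U$ consist of the first $d_0$ columns of a Haar orthogonal matrix $O\in\mathbb R^{d\times d}$. For $t=1,\dots,N+1$, an adaptive randomized procedure chooses $z_t$, observes $U^\top z_t$, chooses $g_t\in\mathbb R^{d_0}$, and observes $Ug_t$. Let $\epsilon>0$. If $d$ is large enough in terms of $d_0,N,\epsilon$, then with probability at least $1/2$,*
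$$
\operatorname{dist}\big(U^\top z_t,\operatorname{span}\{g_s:s<t\}\big)\le\epsilon\|z_t\|\quad\text{for all }t.
$$

*Proof.* Condition on the procedure's randomness, and reveal all of $O^\top z_t$ at step $t$. The history before step $t$ determines $O^\top$ on $E_t=\operatorname{span}\{z_s,Ug_s:s<t\}$. Conditionally on it, $O^\top$ is a uniformly random isometry from $E_t^\perp$ to $(O^\top E_t)^\perp$. This follows by induction from the invariance of Haar measure, since each observation fixes the image or preimage of one vector.

Let $e_t$ be the unit vector along the component of $z_t$ orthogonal to $E_t$, or zero if that component vanishes. When $e_t\ne0$, the vector $O^\top e_t$ is conditionally uniform on the unit sphere of a subspace of dimension at least $d-2N$. By Markov's inequality, with probability at least $1/2$,
$$
\xi^2:=\sum_t\|U^\top e_t\|^2\le\frac{2(N+1)d_0}{d-2N}.
$$

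By induction, $z_t=a+Ug$ for some $a\in\operatorname{span}\{e_s:s\le t\}$ and $g\in\operatorname{span}\{g_s:s<t\}$. The nonzero $e_s$ are orthonormal, so $\|U^\top a\|\le\xi\|a\|$. Also $\|z_t\|^2\ge\|a-UU^\top a\|^2\ge(1-\xi^2)\|a\|^2$. Therefore $\|U^\top z_t-g\|\le\xi(1-\xi^2)^{-1/2}\|z_t\|$, which suffices for large $d$. ∎

The last lemma turns an operator into a minimax problem.

**Lemma B.4.** *For every nonexpansive $T:\mathbb R^{d_0}\to\mathbb R^{d_0}$, there is a convex-concave function $f_T$ on $\mathbb R^{d_0}\times\mathbb R^{d_0}$ whose saddle gradient is $2$-Lipschitz and equals $(w-Tw,\,w-Tw)$ at each point $(w,w)$.*

*Proof.* Put $a_w=(w+Tw)/2$ and $g_w=w-Tw$. Nonexpansiveness gives $\langle a_w-a_{w'},g_w-g_{w'}\rangle\ge0$. Define the closed convex function
$$
\Phi(u,v)=\sup_{w'}\ \big\{\langle u-a_{w'},g_{w'}\rangle+2\langle a_{w'},v\rangle\big\}.
$$
At $(a_w,g_w/2)$ the supremum is attained by $w'=w$. Thus $\Phi$ is proper and $(g_w,2a_w)\in\partial\Phi(a_w,g_w/2)$. Set
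$$
f_T(x,y)=\min_{u,v}\big\{\Phi(u,v)+\|u-x\|^2+\|v-y\|^2\big\}-\|y\|^2 .
$$
The minimum is a Moreau envelope, so $f_T$ is differentiable and convex in $x$. It is also a minimum of affine functions of $y$, hence concave in $y$.

If $(u,v)$ is the minimizer, the saddle gradient is $(2(x-u),2v)=(x-u',y+v')$, where $(u',v')=2(u,v)-(x,y)$. Reflected proximal maps are nonexpansive, so the saddle gradient is $2$-Lipschitz. At $(x,y)=(w,w)$, the subgradient above shows that the minimizer is $(a_w,g_w/2)$. The saddle gradient there is $(g_w,g_w)$. ∎

## C Proof of Upper Bounds

Let $\mathsf J=(I+\lambda F)^{-1}$. Since $F$ is monotone and continuous, $\mathsf J$ is everywhere defined, and both $\mathsf J$ and $I-\mathsf J$ are nonexpansive. For a random vector $X$, write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$.

**Lemma C.1.** *Conditionally on the past, each round of SVRH at least halves $\|w-\mathsf Jz^k\|_{L^2}$.*

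*Proof.* If $\ell<2$, the round is a $1/2$-contraction with fixed point $\mathsf Jz^k$. Suppose that $\ell\ge2$. The operators $A_iu=u-z^k+\lambda F_iu$ are $\ell$-Lipschitz. Their mean $A$ is $1$-strongly monotone and vanishes at $\mathsf Jz^k$. Let $u_0=w,u_1,\dots,u_B$ be the inner iterates, and put $e_t=\|u_t-\mathsf Jz^k\|$. The update direction $g_t=A_iu_t-A_iw+Aw$ satisfies $\|g_t\|\le\ell(e_t+2e_0)$.

A full sum does not depend on the order of its terms. Hence the iterates depend on the permutations only through the positions marked as used, and "the past" refers to the entries in these positions. Given the past, the next index is uniform on the unused components. The used fraction $\alpha$ satisfies
$$
\alpha\le PB/n=384\ell^2/m^3\le1/(32\ell).
$$
In particular, unused positions never run out. The mean of $A_iu_t-A_iw$ over the unused components differs from its full mean by at most $2\alpha\ell\|u_t-w\|\le(e_t+e_0)/16$. Consequently,
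$$
\mathbb E_te_{t+1}^2\le(1-2\gamma)e_t^2+\frac\gamma8e_t(e_t+e_0)+\frac\gamma{128}(2e_t^2+8e_0^2)\le(1-\gamma)e_t^2+\frac\gamma8e_0^2 .
$$
Since $\gamma B=3$, we obtain $\mathbb Ee_B^2\le(\exp(-3)+1/8)e_0^2\le e_0^2/4$. ∎

*Proof of Theorem 5.1.* Let $\bar z^0=z^0$ and $\bar z^{k+1}=\frac1{k+2}z^0+\frac{k+1}{k+2}\mathsf J\bar z^k$. Lieder [15] proved that this iteration, for any nonexpansive map $\mathsf J$ with a fixed point within distance $D$ of $z^0$, satisfies $\|\bar z^k-\mathsf J\bar z^k\|\le2D/(k+1)$.

Put $\nu_k=2D+(k+1)\|z^k-\bar z^k\|_{L^2}$. Nonexpansiveness of $I-\mathsf J$ and Lemma C.1 give
$$
\|z^k-\mathsf Jz^k\|_{L^2}\le\frac{\nu_k}{k+1},\qquad\|w^k-\mathsf Jz^k\|_{L^2}\le\frac{2^{-R}\nu_k}{k+1}.
$$
Subtracting the two Halpern recursions yields $\nu_{k+1}\le(1+2^{-R})\nu_k$. Since $2^{-R}\le1/(nS)$, we get $\nu_{S-1}\le2eD$.

Now use $F\mathsf Jz=(z-\mathsf Jz)/\lambda$ and $m/96\le\lambda L\le n$ to obtain
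$$
\|F\hat z\|_{L^2}\le\Big(\frac1\lambda+2^{-R}L\Big)\frac{2eD}{S}\le\frac{384e\,LD}{mS}.
$$
The claim follows from $S\ge K/(4R)$. ∎

*Proof of Theorem 5.2.* Strong monotonicity gives $\|z-z^*\|\le\|Fz\|/\mu$. By Theorem 5.1, a run of $O((1+\kappa/m)\log(n\kappa))$ epochs halves the $L^2$ distance to $z^*$. Restart $\lceil\log_2(1/\varepsilon)\rceil$ times, keeping the permutation schedule and the marks across restarts, so that Lemma C.1 continues to apply. ∎

## D Proof of Lower Bounds

### D.1 Choice of Parameters

Let $p=\min\{P,\lfloor2^{-18}n\rfloor\}$ and $\bar m=(n/p)^{1/3}$, so that $64\le\bar m\le81m$. Split the run into consecutive *windows* of at most $p$ epochs, each using one permutation up to reversal. At most $\lceil K/P\rceil\lceil P/p\rceil$ windows are needed, which is at most $G:=\lfloor4K/p\rfloor$. Set
$$
b=\lfloor2^{-12}\bar m^2\rfloor,\quad J=6p,\quad q=\lceil27p\log_2N\rceil,\quad\theta=n^{-2},\quad\zeta=2^{-J-3},\quad M_0=2^{15}\bar m .
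$$
Then $b\ge1$, $q\le N^2$, and $2^{12}\bar m\le n/(pb)\le2^{13}\bar m$. In particular, $Jb<n$.

### D.2 The Amplifier

A *record* is a sequence $\omega=(W_1,\dots,W_j)$ of disjoint $b$-element subsets of $[n]$, called *blocks*, with $0\le j\le J$. Write $|\omega|=j$, and let $S(\omega)$ be the union of the blocks. A record is *complete* if $|\omega|=J$. A *split* of a complete record is a pair $\Gamma=(X,Y)$ of disjoint sets, each the union of $p$ of its blocks. Each complete record has at most $4^J$ splits.

For $l\ge0$, a *tag* $v=(c,h)$ in the Euclidean space $\mathcal H_l$ has the following coordinates.

- For each incomplete record $\omega$, it has a coordinate $c_{\omega,\star}$ and coordinates $c_{\omega,k}$ for $k\in[n]\setminus S(\omega)$. We denote the latter vector by $c_\omega$.
- For each complete record $\omega$, each split $\Gamma$ of $\omega$, and each $0\le r\le l$, it has a coordinate $h_{\omega,\Gamma,r}$. We call $r$ the *counter*.

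Using Lemma B.1, define for each record
$$
a_\omega=\big[c_{\omega,\star}+\phi(c_\omega)\big]+\theta\,\psi_W(c_{\omega^-}),\qquad\text{where }\omega=(\omega^-,W).
$$
The bracket is omitted if $\omega$ is complete, and the last term is omitted if $\omega$ is empty. For a split $\Gamma=(X,Y)$, put
$$
w^\Gamma_{i,r}=\frac n{pb}\cdot\begin{cases}\mathbf 1[i\in X],&r\text{ even},\\ \mathbf 1[i\in Y],&r\text{ odd}.\end{cases}
$$
These weights average to $1$ over $i\in[n]$.

Define $R_i:\mathcal H_l\to\mathcal H_{l+1}$, written $R_i(c,h)=(c',h')$, as follows. For incomplete $\omega$, set $c'_{\omega,i}=2a_\omega$ if $i\notin S(\omega)$, and set $c'_{\omega,\star}=2a_\omega$ if $i\in S(\omega)$. The other coordinates of that record are zero. For complete $\omega$, set
$$
h'_{\omega,\Gamma,r}=2(1-w^\Gamma_{i,r})\,h_{\omega,\Gamma,r}+\tfrac12w^\Gamma_{i,r-1}\,h_{\omega,\Gamma,r-1}+2\zeta a_\omega\mathbf 1[r=0], \tag{4}
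$$
where coordinates with a counter out of range are read as zero. The maps $R_i$ are positively homogeneous.

**Lemma D.1.** *Each $R_i$ is $(M_0-1)$-Lipschitz, and $\frac1n\sum_iR_i$ is nonexpansive.*

*Proof.* Every nonempty record $\omega$ has a unique parent $\omega^-$. By Lemma B.1, the map $c\mapsto(a_\omega)_\omega$ therefore has Lipschitz constant at most $1+2\sqrt b+1\le4\sqrt b$. Its coordinates indexed by complete records form a nonexpansive map. Hence the last term of (4), taken over all records and splits, has Lipschitz constant at most $2\zeta2^J=1/4$. It follows that
$$
\operatorname{Lip}(R_i)\le8\sqrt b+\frac{5n}{2pb}+\frac14\le M_0-1 .
$$

Now average over $i$. The first term of (4) vanishes, and the second becomes half of a shift. For incomplete $\omega$, the basis vector that receives $2a_\omega$ has an average of norm at most $n^{-1/2}+Jb/n$. The mean thus has Lipschitz constant at most
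$$
8\sqrt b\,\big(n^{-1/2}+Jb/n\big)+\frac12+\frac14\le\frac18+\frac{48}{2^{18}}+\frac34<1,
$$
where we used $\sqrt b\le\bar m/64$ and $p\bar m^3=n$. ∎

A *selection* $\Sigma$ assigns a split $\Sigma(\omega)$ to each complete record. Define the linear functional
$$
\Lambda_\Sigma(c,h)=\sum_{|\omega|<J}\theta^{-|\omega|}\Big(c_{\omega,\star}+\sum_kc_{\omega,k}\Big)+\frac{\theta^{-J}}{\zeta}\sum_{|\omega|=J}\sum_r4^r\,h_{\omega,\Sigma(\omega),r}. \tag{5}
$$

**Lemma D.2 (Conservation law).** *For every $i$, $\Sigma$ and $v$, we have $\Lambda_\Sigma(R_iv)=2\Lambda_\Sigma(v)$.*

*Proof.* For any $w$, we have $4^r\cdot2(1-w)+4^{r+1}\cdot\frac12w=2\cdot4^r$. So the first two terms of (4) double the second sum in (5). The remaining terms of $R_iv$ contribute
$$
2\sum_{|\omega|\le J}\theta^{-|\omega|}a_\omega=2\sum_{|\omega|<J}\theta^{-|\omega|}\Big(c_{\omega,\star}+\phi(c_\omega)+\sum_W\psi_W(c_\omega)\Big).
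$$
By Lemma B.1, this is twice the first sum in (5). ∎

### D.3 The Chain

Let $\eta=1/(2\sqrt G)$ and $\rho=\sqrt{1-\eta^2}$. A point $x\in\mathbb R^{d_0}$ consists of $G$ *stages* and a final scalar $s_{G+1}$. Stage $g$ consists of a scalar $s_g$ followed by pairs $(\sigma_{g,l},v_{g,l})\in\mathbb R\times\mathcal H_l$ for $l=0,\dots,q$. Define $x'=T_ix$ by
$$
\begin{aligned}
s_1'&=1, &(\sigma'_{g,0},v'_{g,0})&=(\rho s_g,\ \eta s_g\,e_{\emptyset,\star}),\\
s'_{g+1}&=\big(\rho\sigma_{g,q}-\eta\|v_{g,q}\|\big)_+, &(\sigma'_{g,l+1},v'_{g,l+1})&=(\sigma_{g,l},\ R_iv_{g,l}).
\end{aligned} \tag{6}
$$
Here $e_{\emptyset,\star}$ is the basis vector of the coordinate $c_{\emptyset,\star}$. The formula for $s'_{g+1}$ is the gate. Let $T=\frac1n\sum_iT_i$.

List the scalars $s_g$ and the pairs in order as $x_{(1)},\dots,x_{(H)}$, where
$$
H=G(q+2)+1\le112K\log_2N .
$$
Then $(Tx)_{(1)}=1$, and $(Tx)_{(j+1)}$ is a nonexpansive, positively homogeneous function of $x_{(j)}$ alone. Hence $T$ is nonexpansive. In the same way, each $T_i$ is $(M_0-1)$-Lipschitz.

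**Lemma D.3.** *For $0<\beta\le1$, the map $\beta T$ has a fixed point $x^*$ with $\|x^*\|\le\sqrt H$. Moreover, every $x$ satisfies*
$$
x_{(H)}\ge\tfrac12\beta^H-\sqrt H\,\|x-\beta Tx\| . \tag{7}
$$

*Proof.* The fixed point is determined recursively, and $\|x^*_{(j)}\|\le1$ for all $j$. For $\beta=1$ it satisfies $\sigma_{g,q}=\rho s_g$ and $\|v_{g,q}\|\le\eta s_g$. Thus $s_{g+1}\ge(1-2\eta^2)s_g$, and $s_{G+1}\ge1/2$. Homogeneity gives $x^*_{(H)}\ge\beta^H/2$ for general $\beta$. Finally, nonexpansiveness along the chain gives $|x_{(H)}-x^*_{(H)}|\le\sum_j\|(x-\beta Tx)_{(j)}\|$, and (7) follows from Cauchy–Schwarz. ∎

By Lemma D.2 and (6), every $T_i$ maps the subspace
$$
\mathcal C=\big\{x:\ \rho\,\Lambda_\Sigma(v_{g,l})=2^l\eta\,\sigma_{g,l}\ \text{ for all }g,l,\Sigma\big\}
$$
into itself.

### D.4 At Most One Stage per Window

Consider a sequence of calls $(i_t,x_t)$. A coordinate is *touched* by call $t$ if it is nonzero in $T_{i_t}x_t$. Let $V_t$ be the subspace of vectors in $\mathcal C$ that are supported on coordinates touched before call $t$. We call the sequence *admissible* if $x_t\in V_t$ for every $t$.

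**Proposition D.4.** *An admissible sequence of at most $N$ calls in $G$ windows never touches $s_{G+1}$.*

*Proof.* We show by induction that, before window $g$, the scalar $s_g$ and all later coordinates are untouched. This is clear for $g=1$. Each link of the chain sends zero to zero. So it suffices to prove that the gate output $s'_{g+1}$ is zero at every call of window $g$. Below, all coordinates belong to stage $g$ and all calls belong to this window.

Call a record *active* if one of its coordinates, at any level $l$, is touched during the window. Let $t(\omega)$ be the first call at which this happens.

*Step 1: few records are active.* Let $\omega=(\omega^-,W)$ be active. All its coordinates vanish in the query at time $t(\omega)$. Therefore $\psi_W(c_{\omega^-})\ne0$ at some level of that query, and $\omega^-$ is already active. By Lemma B.1, a record has at most $n$ such children per call and level. It thus has at most $Nqn\le N^4$ active children, and the number of active records is at most $2N^{4J}$.

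Lemma B.1 also shows that $c_{\omega^-,k}\ne0$ in that query for each $k\in W$. This coordinate can be touched only by a call to component $k$. Hence
$$
\text{every }k\in W\text{ is called at some time in }[t(\omega^-),t(\omega)). \tag{8}
$$

*Step 2: each active complete record has a split with small counters.* Let $\omega=(W_1,\dots,W_J)$ be active. Cut the window's permutation into an initial and a final segment, each containing $3pb$ elements of $S(\omega)$. Call these segments the two *sides*. The sequence of calls changes side at most once within an epoch and at most once between epochs, so at most $2p-1$ times in total.

Apply (8) to the prefixes of $\omega$. The resulting time intervals are disjoint, and a block that meets both sides forces a change of side within its interval. So at most $2p$ blocks meet both sides. Each side therefore contains at least $p$ whole blocks. Choose a split $\Sigma(\omega)=(X,Y)$ with $X$ on one side and $Y$ on the other.

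By (4), the first call that touches counter $r\ge1$ of this split, at any level, comes after counter $r-1$ has been touched. It must also have $w^{\Sigma(\omega)}_{i,r-1}\ne0$. Touching counter $r$ thus requires a subsequence of $r$ calls lying alternately in $X$ and $Y$. Hence $r\le2p$.

*Step 3: the gate stays closed.* Extend $\Sigma$ arbitrarily to the inactive complete records, and let $x$ be any query in the window. By Steps 1 and 2, at most $2N^{4J}(n+1)\le N^{4J+2}$ terms of $\Lambda_\Sigma(v_{g,q})$ are nonzero. Their coefficients are at most $\theta^{-J}\zeta^{-1}4^{2p}\le N^{2J+p}$. By Cauchy–Schwarz and $4G\le N$,
$$
|\Lambda_\Sigma(v_{g,q})|\le N^{25p+1}\|v_{g,q}\|\le2^q\eta^2\|v_{g,q}\| .
$$
Since $x\in\mathcal C$, this implies $|\sigma_{g,q}|\le\eta\|v_{g,q}\|$. By (6), $s'_{g+1}=0$. ∎

### D.5 Proof of Theorem 4.1

Put
$$
L_0=5M_0,\qquad D_0=2\sqrt H,\qquad\beta=1-\frac{\mu L_0}L,\qquad\epsilon_0=\frac{\beta^H}{8\sqrt H}.
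$$
For small enough $c$ we have $\beta\in[1/2,1]$. We construct $(1-\beta)$-strongly monotone problems with $L_0$-Lipschitz components and a solution of norm at most $D_0$, on which the residual of the output is at least $\epsilon_0$.

Replacing $F_i(z)$ by $\frac{LD}{L_0D_0}F_i(D_0z/D)$ then gives Assumptions 3.1–3.3. The residual becomes at least $LD\beta^H/(16L_0H)$. This proves the theorem, because $L_0=O(m)$, $H=O(K\log N)$ and $\beta^H\ge\exp(-2H\mu L_0/L)$.

**Part (a).** The subspaces of $\mathcal C$ obtained by requiring some coordinates to vanish form a finite family that is closed under intersection. Apply Lemma B.2 to this family with $\delta=\epsilon_0/(1+D_0)$, obtaining $Q$ and $r_0$. Take $d$ and $U$ from Lemma B.3 with $\epsilon=r_0/D_0$. Let $\Pi$ be the projection onto the ball of radius $D_0$ in $\mathbb R^d$, and define
$$
\chi(z)=Q(U^\top\Pi z),\qquad F_iz=z-\beta\,UT_i\chi(z).
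$$
The components are $M_0$-Lipschitz. The map $z\mapsto UT\chi(z)$ is nonexpansive with bounded range. Hence $F$ is $(1-\beta)$-strongly monotone, and it has a zero by Brouwer's theorem.

We claim that
$$
\|Fz\|\le\epsilon_0\quad\Longrightarrow\quad\|z\|\le D_0\ \text{ and }\ \chi(z)_{(H)}\ne0 . \tag{9}
$$
Suppose that $\|Fz\|\le\epsilon_0$. Put $y=U^\top z$ and $y'=U^\top\Pi z$, so that $y'$ is a multiple of $y$ by a factor in $(0,1]$. Since $\|\chi(z)-y'\|\le\epsilon_0$, the vector $e=y-\beta Ty'$ has norm at most $2\epsilon_0$. The chain structure gives $\|y_{(1)}\|\le1+\|e_{(1)}\|$ and $\|y_{(j+1)}\|\le\|y_{(j)}\|+\|e_{(j+1)}\|$. Thus $\|y_{(j)}\|\le1+2\epsilon_0\sqrt H\le5/4$ for all $j$.

Also $\|z-Uy\|\le\|Fz\|\le1/8$, so $\|z\|\le D_0$ and $y'=y$. Now (7) gives $y_{(H)}\ge\beta^H/4>\epsilon_0$, and therefore $\chi(z)_{(H)}\ne0$. This proves (9). In particular, every zero of $F$ has norm at most $D_0$.

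Run the method on this problem, with calls $(i_t,z_t)$. Put $x_t=\chi(z_t)$ and $g_t=T_{i_t}x_t$, and treat the output as one last query point. The run can be simulated by a procedure of the kind in Lemma B.3. Since $\Pi z_t$ is a multiple of $z_t$ with norm at most $D_0$, with probability at least $1/2$ we have
$$
\operatorname{dist}\big(U^\top\Pi z_t,\operatorname{span}\{g_s:s<t\}\big)\le r_0\quad\text{for all }t.
$$
On this event, $x_t\in V_t$ for all $t$ by induction. Indeed, if the earlier $x_s$ lie in $\mathcal C$, then the earlier $g_s$ lie in $V_t$, and Lemma B.2 gives $x_t\in V_t$.

The sequence $(i_t,x_t)$ is therefore admissible, and Proposition D.4 yields $\chi(\hat z)_{(H)}=0$. By (9), $\|F\hat z\|>\epsilon_0$. Averaging over $U$ gives a fixed $U$ for which this holds with probability at least $1/2$.

**Part (b).** Each $T_i-T$ is $M_0$-Lipschitz. Using Lemma B.4, put $\varphi_i=M_0f_{(T_i-T)/M_0}$ and
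$$
f=\beta f_T+\frac{1-\beta}2\big(\|x\|^2-\|y\|^2\big),\qquad f_i=f+\beta\Big(\varphi_i-\frac1n\sum_{j=1}^n\varphi_j\Big).
$$
The $f_i$ average to $f$, which is $(1-\beta)$-strongly-convex-strongly-concave. Their saddle gradients have Lipschitz constant at most $2+4M_0\le L_0$, and
$$
F_i(w,w)=(w-\beta T_iw,\ w-\beta T_iw).
$$
Thus $(x^*,x^*)$ is a solution of norm at most $D_0$.

By induction, every query of a linear-span method has the form $(w_t,w_t)$ with $w_t\in V_t$, whatever coefficients and permutations it uses. The same holds for its output $\hat z=(\hat w,\hat w)$. Proposition D.4 gives $\hat w_{(H)}=0$, and (7) gives $\|F\hat z\|\ge\beta^H/(2\sqrt H)\ge\epsilon_0$. ∎
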